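# A Short Proof of Bootstrap Validity for High Dimensional $U$-Statistics: A Two-Replicate Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Zhang, Zhou and Liu test high dimensional parameters with the $(s_0,p)$-norm of a vector of $q$ studentized $U$-statistics. Their main theorem justifies the multiplier bootstrap when $s_0^2\log q=O(n^\delta)$ for some $\delta<1/7$. We give a short, self-contained proof of that theorem, which needs only $s_0^{10}\log^7(qn)=o(n)$. One Lindeberg replacement, applied to the statistic and to a pair of bootstrap replicates, gives both the sampling law and the conditional bootstrap law. No covariance matrix is estimated and no Gaussian comparison theorem is used. Rounding replaces the theory of polytope approximation, and one elementary moment inequality controls all $U$-statistic remainders. The validity of the data-adaptive combined test follows, without its original density assumption.

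**Keywords:** high dimensional testing, $U$-statistics, multiplier bootstrap, Lindeberg method, sparsely convex sets.

## 1. Introduction

A high dimensional multiplier bootstrap is usually justified in two stages. First the statistic is approximated by a Gaussian vector. Then the covariance matrix is estimated and two Gaussian laws are compared. Zhou, Zhang, Zhou and Liu [23] take this route. This paper shows that their theorem does not need the second stage, and that the first can be done by elementary means.

### 1.1. General setup

Let $\Gamma=\{1\}$ in the one-sample problem and $\Gamma=\{1,2\}$ in the two-sample problem. For $\gamma\in\Gamma$ we observe i.i.d. variables $X_{\gamma1},\dots,X_{\gamma n_\gamma}$, and the samples are independent. We put $n=\max_\gamma n_\gamma$ and assume $n_\gamma\asymp n$. Given symmetric kernels $\Phi_1,\dots,\Phi_q$ of fixed order $m\ge1$, define
$$
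\hat u_{\gamma j}=\binom{n_\gamma}{m}^{-1}\sum_{k_1<\dots<k_m}\Phi_j(X_{\gamma k_1},\dots,X_{\gamma k_m}),\qquad u_{\gamma j}=\mathbb E\hat u_{\gamma j}.
\tag{1.1}
$$
The null hypothesis $\mathbf H_0$ is $u_1=u_0$ for a given $u_0\in\mathbb R^q$ (one sample), or $u_1=u_2$ (two samples). Means, covariances and Kendall's tau are special cases.

### 1.2. Background and existing work

The proof of [23, Theorem 3.1] imports five results:

- Barvinok's approximation of convex bodies by polytopes [2];
- Nazarov's inequality [19];
- the central limit theorem for rectangles of Chernozhukov, Chetverikov and Kato [9];
- the Gaussian comparison bound behind the bootstrap theorem of [9];
- the Arcones–Giné inequality for degenerate $U$-statistics [1].

It also requires a long analysis of all entries of the jackknife covariance matrix.

Sharper tools are now available. Gaussian approximation over rectangles has been improved in [10, 18], and Gaussian comparison in [11, 18]. Maxima of $U$-statistics are treated in [5, 6, 16, 21], through maximal inequalities for the degenerate terms. Functions of a fixed number of top order statistics are treated in [12]. These results can replace individual components of the proof in [23], but they are substantial theorems themselves, and the resulting proof still has both stages.

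Our argument builds on the following ideas.

- Deducing a conditional limit from two unconditional replicates is due to Hoeffding [15]. Bücher and Kojadinovic [3] give the bootstrap version for a fixed limit law. Kojevnikov [17] gives general criteria for conditional consistency, with a high dimensional example having independent coordinates.
- The smooth maximum, the stability of its weights and the exponent $1/8$ appear in [7]. For its use with Lindeberg's method, see [4, 22]. Discretizing sparse directions is standard; see [14].
- Lemma A.1 is a direct consequence of Rio's martingale inequality [20].
- Lemma A.2 is a known form of Nazarov's inequality. Our proof combines a monotonicity observation from [8] with a one-dimensional version of the integration by parts in [11, Theorem 1].

All the lemmas are proved in full below.

### 1.3. Our contributions

We write $s$ for the parameter $s_0$ of [23], with $1\le s\le q$.

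**Definition 1.1** ([23])**.** For $1\le p\le\infty$, $\|x\|_{(s,p)}$ is the $\ell_p$-norm of the $s$ entries of $x\in\mathbb R^q$ that are largest in absolute value.

We reprove the main theorem of [23] for both testing problems, every kernel order and every $p$. There are four simplifications.

- First, we remove covariance estimation and Gaussian comparison. Unconditionally, two linearized bootstrap replicates form a sum of independent vectors, whose covariance is *exactly* that of two independent copies of the linearized statistic. So the central limit theorem used for the statistic also handles the bootstrap.
- Second, we remove the theory of degenerate $U$-statistics. The part of the Hájek remainder that involves the $k$th observation is a multiple of the $k$th jackknife residual. Hence one bound on these residuals controls the statistic, its studentization and its bootstrap version.
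- Third, we remove polytope approximation theory. It is enough to round the normals of the defining half-spaces.
- Finally, the same estimates cover the data-adaptive test, with no analysis of quantile functions.

### 1.4. Notation

We write $|x|_p$ for the $\ell_p$-norm of a vector and $\|Y\|_r=(\mathbb E|Y|^r)^{1/r}$. A vector is *$s$-sparse* if it has at most $s$ nonzero entries. Probability conditional on the data is denoted by $\mathbb P^*$. Set
$$
L=\log(6qn),\qquad \rho=(s^{10}L^7/n)^{1/8}.
$$
Constants $C$ depend only on $m$, a bound for $n/n_\gamma$, and the constants $K,c_0$ of Section 3.1. We write $a\lesssim a'$ for $a\le Ca'$. For a random vector $Y$,
$$
Y\prec a\quad\text{means}\quad \mathbb P(|Y|_\infty>Ca)\le C\rho .
$$

### 1.5. Paper organization

Section 2 recalls the tests, Section 3 states the results, and Section 4 discusses their scope. Appendix A states three general lemmas. Appendix B proves the theorems, and Appendices C and D prove the lemmas.

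## 2. Methodology

All procedures in this section are from [23]. We use the letter $N$ in both problems; the one-sample statistic is called $W$ there.

### 2.1. Individual tests based on the $(s,p)$-norm

Let $Q_{\gamma kj}$ be the average of those kernel values in (1.1) that involve $X_{\gamma k}$. Put
$$
\hat v_{\gamma j}=\frac{m^2}{n_\gamma}\sum_{k}(Q_{\gamma kj}-\hat u_{\gamma j})^2,\qquad
\hat\tau_j^2=\sum_{\gamma}\frac{\hat v_{\gamma j}}{n_\gamma},\qquad
N_j=\frac{\hat u_{1j}-\hat u_{2j}}{\hat\tau_j},
$$
with $u_{0j}$ in place of $\hat u_{2j}$ in the one-sample problem.

Let $e^b_{\gamma k}$ be independent $N(0,1)$ variables, independent of the data, and let $\iota_1=1$, $\iota_2=-1$. The bootstrap of [23] weights each centered kernel value by the sum of the multipliers of its arguments. Collecting the coefficient of each multiplier gives the $b$th replicate
$$
N^b_j=\frac1{\hat\tau_j}\sum_{\gamma}\frac{\iota_\gamma m}{n_\gamma}\sum_k e^b_{\gamma k}(Q_{\gamma kj}-\hat u_{\gamma j}).
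$$
Ratios are set to zero if $\hat\tau_j=0$. With $B$ replicates, the $P$-value of $\|N\|_{(s,p)}$ is
$$
\hat P_p=\frac{\#\{b\le B:\|N^b\|_{(s,p)}>\|N\|_{(s,p)}\}}{B+1}.
$$

### 2.2. Data-adaptive combined test

Fix a finite set $\mathcal P\subset[1,\infty]$ and let $N_{\rm ad}=\min_{p\in\mathcal P}\hat P_p$. The low cost calibration reuses the same $B$ replicates:
$$
N^b_{\rm ad}=\min_{p\in\mathcal P}\frac{\#\{b'\ne b:\|N^{b'}\|_{(s,p)}>\|N^b\|_{(s,p)}\}}{B},\qquad
\hat P_{\rm ad}=\frac{1+\#\{b:N^b_{\rm ad}\le N_{\rm ad}\}}{B+1}.
$$
The test rejects when $\hat P_{\rm ad}\le\alpha$.

## 3. Theoretical properties

### 3.1. Assumptions

Let $\Psi_{\gamma j}=\Phi_j(X_{\gamma1},\dots,X_{\gamma m})-u_{\gamma j}$ and $h_{\gamma j}(X_{\gamma1})=\mathbb E(\Psi_{\gamma j}\mid X_{\gamma1})$, and write $h_\gamma=(h_{\gamma j})_{j\le q}$. We keep the labels of [23].

- **(A)** $s^2\log q=O(n^\delta)$ for some $0<\delta<1/7$.
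- **(E)** $\mathbb E\exp(|\Psi_{\gamma j}|/K)\le2$ for all $\gamma,j$.
- **(M1)** There is $c_0>0$ such that $\mathbb E(v^\top h_\gamma(X_{\gamma1}))^2\ge c_0|v|_2^2$ for all $\gamma$ and all $s$-sparse $v$.

The further moment assumption (M2) of [23] is not needed. Assumption (A) enters only through the implication
$$
s^2\log q=o(n^{1/7})\quad\Longrightarrow\quad\rho\to0 .
\tag{3.1}
$$
To see this, note that $s^2=O(n^{1/7})$, because either $q\ge2$ or $s=1$. Hence $s^{10}L^7\lesssim(s^2\log q)^7+s^{10}\log^7(6n)=o(n)$.

### 3.2. Theoretical properties of the $(s,p)$-norm based statistics

**Theorem 3.1.** *Assume* (E), (M1) *and $\mathbf H_0$. In both problems, for every $1\le p\le\infty$,*
$$
\mathbb E\sup_{z\in\mathbb R}\Big|\mathbb P\big(\|N\|_{(s,p)}\le z\big)-\mathbb P^*\big(\|N^b\|_{(s,p)}\le z\big)\Big|\le C\rho^{1/3}.
$$
*In particular, the supremum is $o_p(1)$ under* (A).

The last assertion is [23, Theorem 3.1]. The proof, given in Appendix B.1, has three steps.

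**Step (i) (Sketch).** The vectors $N$ and $N^b$ are close to sums $\sum\xi_{\gamma k}$ and $\sum e^b_{\gamma k}\xi_{\gamma k}$ of independent vectors. Both sums have the same covariance matrix $\Sigma$. Let $G\sim N(0,\Sigma)$.

**Step (ii) (Sketch).** For a ball $A$, the first two moments of $\mathbb P^*(N^b\in A)$ are $\mathbb P(N^1\in A)$ and $\mathbb P((N^1,N^2)\in A\times A)$. By the central limit theorem they are close to $\mathbb P(G\in A)$ and to its square. So $\mathbb P^*(N^b\in A)$ concentrates at $\mathbb P(G\in A)$.

**Step (iii) (Sketch).** Monotonicity in the radius makes the approximation uniform.

**Remark 3.1.** The $U$-statistic estimates are proved one coordinate at a time. They therefore also cover kernels of different, uniformly bounded orders.

### 3.3. Theoretical properties of the combined test

Let $\tilde N_{\rm ad}=\min_{p\in\mathcal P}\{1-F_{N,p}(\|N\|_{(s,p)})\}$, where $F_{N,p}$ is the distribution function of $\|N\|_{(s,p)}$. Let $\tilde F$ be the distribution function of $\tilde N_{\rm ad}$, so that $\tilde F(\tilde N_{\rm ad})$ is the oracle $P$-value.

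**Theorem 3.2.** *Assume* (E), (M1), *$\mathbf H_0$ and $\rho\to0$. For $0<\alpha<1$, as $n,B\to\infty$,*
$$
\hat P_{\rm ad}-\tilde F(\tilde N_{\rm ad})=o_p(1)\qquad\text{and}\qquad\mathbb P(\hat P_{\rm ad}\le\alpha)\to\alpha .
$$

The proof is in Appendix B.2.

**Remark 3.2.** This contains the size theorem of [23, Section 3.3]. Its Assumption (A)″ requires $\kappa^{0.6}s^2\log q=o(n^{1/10})$. Here $\kappa$ is the largest reciprocal density of $\|G\|_{(s,p)}$, $p\in\mathcal P$, between two fixed quantiles. By (B.4) below, $1/\kappa\lesssim s\sqrt{\log(2q)}$. Thus (A)″ forces $(s^2\log q)^{0.7}=o(n^{1/10})$, and (3.1) applies.

## 4. Summary and discussion

Bootstrap validity for the $(s,p)$-norm concerns a nested family of sets. For such a family it suffices to treat one set at a time, and this takes only two moments of a conditional probability.

The simplicity has a price. The rate $\rho^{1/3}$ is slower than what Gaussian comparison can give, and we do not bound the bootstrap error simultaneously over all sparsely convex sets. Neither is part of the theorems reproved here. We have not revisited the power results of [23].

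## Appendix A. Useful lemmas

In all proofs we assume that $\rho$ is below a small constant, since the bounds are otherwise trivial. In particular $L\ge2$ and $n_\gamma>m$. For a random vector $Y$ of dimension $d\le2q$,
$$
\big\||Y|_\infty\big\|_r\le d^{1/r}\max_j\|Y_j\|_r,\qquad\text{and}\qquad
\max_j\|Y_j\|_L\lesssim a\ \Longrightarrow\ Y\prec a .
\tag{A.1}
$$
The implication follows from Markov's inequality, because $de^{-L}\le1/n\le\rho$. In particular, if $Y$ has $N(0,1)$ coordinates, then $\mathbb E|Y|_\infty\lesssim\sqrt{\log(2d)}$ and $Y\prec\sqrt L$.

**Lemma A.1.** *Let $\zeta_0,\dots,\zeta_\nu$ be independent and $r\ge2$. Let $T,T_1,\dots,T_\nu$ be real functions of these variables with finite $r$th moments. If $T-T_k$ does not depend on $\zeta_k$ for each $k\ge1$, then*
$$
\|T-\mathbb E(T\mid\zeta_0)\|_r\le2\sqrt{r\nu}\,\max_k\|T_k\|_r .
$$

When $\zeta_0$ is not specified, it is taken to be constant.

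**Lemma A.2.** *Let $Y_1,\dots,Y_D$ be centered and jointly Gaussian, with variances at least $\sigma^2>0$. For all real $a_i$ and all $t>0$,*
$$
\mathbb P\Big(0<\max_i(Y_i-a_i)\le t\Big)\le t\sigma^{-2}\,\mathbb E\max_i|Y_i| .
$$

Let $\mathcal A_d$ be the class of arbitrary intersections of half-spaces $\{x\in\mathbb R^d:v^\top x\le a\}$ with $s$-sparse $v$. These sets are sparsely convex in the sense of [9]. The class contains the cubes, and $A\in\mathcal A_q$ implies $A\times A\in\mathcal A_{2q}$.

**Lemma A.3.** *Let $d\in\{q,2q\}$ and $\nu\le2n$. Let $\xi_1,\dots,\xi_\nu$ be independent centered vectors in $\mathbb R^d$ with sum $S$, and let $Z\sim N(0,\operatorname{Cov}S)$. Suppose that*

(a) *$\|\xi_{kj}\|_r\lesssim r^{3/2}/\sqrt n$ for all $k,j$ and $r\ge2$;*

(b) *$\operatorname{Var}S_j=1$ for all $j$, and $\operatorname{Var}(v^\top S)\gtrsim|v|_2^2$ for all $s$-sparse $v$.*

*Then every random vector $T$ with $T-S\prec L^3/\sqrt n$ satisfies*
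$$
\sup_{A\in\mathcal A_d}|\mathbb P(T\in A)-\mathbb P(Z\in A)|\lesssim\rho .
$$

The three lemmas are proved in Appendix D.

## Appendix B. Proof of main results

### B.1. Proof of Theorem 3.1

**Step (i).** Put $\tau_j^2=m^2\sum_\gamma\mathbb Eh_{\gamma j}(X_{\gamma1})^2/n_\gamma$ and
$$
\xi_{\gamma k}=\Big(\frac{\iota_\gamma m\,h_{\gamma j}(X_{\gamma k})}{n_\gamma\tau_j}\Big)_{j\le q},\qquad
S=\sum_{\gamma,k}\xi_{\gamma k},\qquad S^b=\sum_{\gamma,k}e^b_{\gamma k}\xi_{\gamma k}.
$$
Let $\Sigma=\operatorname{Cov}S$, which has unit diagonal, and let $G\sim N(0,\Sigma)$.

By (E) and Jensen's inequality, $\|h_{\gamma j}(X_{\gamma1})\|_r\le\|\Psi_{\gamma j}\|_r\lesssim r$. Together with (M1), this gives $\tau_j\asymp n^{-1/2}$ and $v^\top\Sigma v\gtrsim|v|_2^2$ for $s$-sparse $v$. Also $\|e^b_{\gamma k}\|_r\lesssim\sqrt r$. Unconditionally,
$$
\operatorname{Cov}(S^1)=\Sigma,\qquad\operatorname{Cov}\big((S^1,S^2)\big)=\begin{pmatrix}\Sigma&0\\0&\Sigma\end{pmatrix}.
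$$
So each of $S$, $S^1$ and $(S^1,S^2)$ is a sum of independent centered vectors satisfying (a) and (b) of Lemma A.3. The remaining hypothesis of that lemma is supplied by the following result, proved in Appendix C.

**Lemma B.1.** *Under the assumptions of Theorem 3.1, $N-S\prec L^3/\sqrt n$ and $N^b-S^b\prec L^3/\sqrt n$.*

**Step (ii).** Fix $A\in\mathcal A_q$, and write $\mu=\mathbb P(G\in A)$ and $\hat\mu=\mathbb P^*(N^b\in A)$. Given the data, $N^1$ and $N^2$ are i.i.d. Hence
$$
\mathbb E\hat\mu=\mathbb P(N^1\in A),\qquad\mathbb E\hat\mu^2=\mathbb P\big((N^1,N^2)\in A\times A\big).
$$
Lemma A.3, applied to $T=N$, to $T=N^1$ and to $T=(N^1,N^2)$, gives
$$
|\mathbb P(N\in A)-\mu|\lesssim\rho,\qquad|\mathbb E\hat\mu-\mu|\lesssim\rho,\qquad|\mathbb E\hat\mu^2-\mu^2|\lesssim\rho .
\tag{B.1}
$$
Therefore
$$
\mathbb E(\hat\mu-\mu)^2=(\mathbb E\hat\mu^2-\mu^2)-2\mu(\mathbb E\hat\mu-\mu)\lesssim\rho .
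\tag{B.2}
$$

**Step (iii).** Let $f:\mathbb R^q\to\mathbb R$ be such that all sets $\{f\le z\}$ lie in $\mathcal A_q$ and $f(G)$ has a continuous distribution function $H$. Put $\hat H(z)=\mathbb P^*(f(N^b)\le z)$. Let $J=\lceil\rho^{-1/3}\rceil$, and choose $z_i$ with $H(z_i)=i/J$ for $0<i<J$. By monotonicity,
$$
\sup_z|\hat H(z)-H(z)|\le\frac1J+\Big(\sum_{i}|\hat H(z_i)-H(z_i)|^2\Big)^{1/2}.
$$
By (B.2), the last term has mean at most $C\sqrt{J\rho}$. Together with (B.1), this gives
$$
\sup_z|\mathbb P(f(N)\le z)-H(z)|\lesssim\rho,\qquad\mathbb E\sup_z|\hat H(z)-H(z)|\lesssim\rho^{1/3}.
\tag{B.3}
$$

It remains to check that $f=\|\cdot\|_{(s,p)}$ qualifies. Let $p'$ be the conjugate exponent, and let $v_1,v_2,\dots$ be a dense sequence in the set of $s$-sparse vectors with $|v|_{p'}=1$. Hölder duality gives $\|x\|_{(s,p)}=\sup_iv_i^\top x$, so the balls lie in $\mathcal A_q$.

For continuity, apply Lemma A.2 to $Y_i=v_i^\top G/|v_i|_1$ and $a_i=z/|v_i|_1$ for $i\le D$. Here $\operatorname{Var}Y_i\gtrsim1/s$, $|Y_i|\le|G|_\infty$ and $|v_i|_1\ge1$. Letting $D\to\infty$ gives
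$$
\mathbb P\big(z<\|G\|_{(s,p)}\le z+t\big)\lesssim ts\sqrt{\log(2q)}.
\tag{B.4}
$$
So (B.3) applies, and the theorem follows from the triangle inequality. ∎

### B.2. Proof of Theorem 3.2

We use one classical fact [13]. The empirical distribution function of $B$ i.i.d. real variables is at expected uniform distance at most $CB^{-1/2}$ from the true one, with $C$ universal.

Let $F_p$ be the distribution function of $\|G\|_{(s,p)}$, and put
$$
f(x)=\max_{p\in\mathcal P}F_p(\|x\|_{(s,p)}).
$$
Each $F_p$ is continuous by (B.4). So each $F_p(\|G\|_{(s,p)})$ is uniform on $[0,1]$, and the distribution function $H$ of $f(G)$ is $\#\mathcal P$-Lipschitz. Each set $\{f\le z\}$ is empty, the whole space, or an intersection of closed balls. Hence (B.3) holds for $f$ as well as for each norm.

Apply the classical fact conditionally on the data. The empirical distribution functions of $(\|N^b\|_{(s,p)})_{b\le B}$ and of $(f(N^b))_{b\le B}$ are then uniformly within $o_p(1)$ of $F_p$ and $H$, respectively. The first statement gives
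$$
\eta:=\max\Big\{|N_{\rm ad}-1+f(N)|,\ \max_{b\le B}|N^b_{\rm ad}-1+f(N^b)|\Big\}=o_p(1).
$$
The event $\{N^b_{\rm ad}\le N_{\rm ad}\}$ lies between the two events $\{f(N^b)\ge f(N)\pm2\eta\}$. The second statement and the Lipschitz property now give
$$
\hat P_{\rm ad}=1-H(f(N))+o_p(1).
$$

By the first bound in (B.3), $|\tilde N_{\rm ad}-1+f(N)|\lesssim\rho$ surely. The same bound for $f$ then gives $\tilde F(t)=1-H(1-t)+O(\rho)$ uniformly in $t$. Thus $\tilde F(\tilde N_{\rm ad})=1-H(f(N))+O(\rho)$. Finally, $H(f(N))$ converges in law to the uniform distribution by (B.3). Both claims follow. ∎

## Appendix C. Proof of Lemma B.1

Fix a sample and a coordinate, and drop the indices $\gamma,j$ except in $n_\gamma$. Let $r\ge2$, and define the jackknife residual
$$
\Delta_k=Q_k-u-h(X_k)=Q_k-\mathbb E(Q_k\mid X_k).
$$
For $i\ne k$, the terms of the average $Q_k-u$ that involve $X_i$ have total weight $(m-1)/(n_\gamma-1)$. Their contribution therefore has $L^r$-norm $\lesssim r/n$. Lemma A.1 with $\zeta_0=X_k$ gives
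$$
\|\Delta_k\|_r\lesssim r^{3/2}/\sqrt n .
$$

*The statistic.* The terms of $\hat u-u$ that involve $X_k$ sum to $(m/n_\gamma)(Q_k-u)$. Put
$$
R=\hat u-u-\frac m{n_\gamma}\sum_kh(X_k).
$$
Then $\mathbb ER=0$, and $R-(m/n_\gamma)\Delta_k$ does not depend on $X_k$. Lemma A.1, applied to $\hat u$ and to $R$, gives
$$
\|\hat u-u\|_r\lesssim r^{3/2}/\sqrt n,\qquad\|R\|_r\lesssim r^2/n .
\tag{C.1}
$$

*The bootstrap.* Write $Q_k-\hat u=h(X_k)+\delta_k$, where $\delta_k=\Delta_k-(\hat u-u)$. Then $\|\delta_k\|_r\lesssim r^{3/2}/\sqrt n$. Apply Lemma A.1 to the multipliers, with the data as $\zeta_0$. This gives
$$
\|R^b\|_r\lesssim r^{5/2}/n,\qquad\text{where }R^b=\frac m{n_\gamma}\sum_ke_k^b\delta_k .
\tag{C.2}
$$

*The variance.* We have
$$
\frac{\hat v}{m^2}=\frac1{n_\gamma}\sum_kh(X_k)^2+\frac1{n_\gamma}\sum_k\delta_k\big(Q_k-\hat u+h(X_k)\big).
$$
Use Lemma A.1 on the first average, with $\|h(X_k)^2\|_r\lesssim r^2$. Use the Cauchy–Schwarz inequality on each term of the second, with $\|Q_k-\hat u+h(X_k)\|_{2r}\lesssim r$. We obtain
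$$
\|\hat v-m^2\mathbb Eh(X_1)^2\|_r\lesssim r^{5/2}/\sqrt n .
\tag{C.3}
$$

*Conclusion.* Restore the indices and let $\theta_j=\hat\tau_j/\tau_j$. Under $\mathbf H_0$, whenever $\theta_j>0$,
$$
N_j-S_j=\frac1{\theta_j}\Big(\sum_\gamma\frac{\iota_\gamma R_{\gamma j}}{\tau_j}+(1-\theta_j)S_j\Big).
\tag{C.4}
$$
The same identity holds with $N^b,S^b,R^b$ in place of $N,S,R$.

Take $r=L$ in (C.1)–(C.3), and use (A.1), $\tau_j\asymp n^{-1/2}$ and $|\theta_j-1|\le|\theta_j^2-1|$. The vectors $(R_{\gamma j}/\tau_j)_j$, $(R^b_{\gamma j}/\tau_j)_j$ and $(\theta_j-1)_j$ are then all $\prec L^{5/2}/\sqrt n$. Since $L^{5/2}/\sqrt n\le\rho^4$, we have $\min_j\theta_j\ge1/2$ outside an event of probability $C\rho$.

Finally, $G\prec\sqrt L$. Lemma A.3, applied to a cube with $T=S$ and with $T=S^b$, gives $S\prec\sqrt L$ and $S^b\prec\sqrt L$. Substituting these bounds in (C.4) proves the lemma. ∎

## Appendix D. Proof of useful lemmas in Appendix A

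### D.1. Proof of Lemma A.1

Let $\mathbb E_k$ denote expectation given $\zeta_0,\dots,\zeta_k$. By independence,
$$
D_k:=(\mathbb E_k-\mathbb E_{k-1})T=(\mathbb E_k-\mathbb E_{k-1})T_k ,
$$
so $\|D_k\|_r\le2\|T_k\|_r$. With $Y=D_1+\dots+D_{k-1}$, it suffices to show that
$$
\|Y+D_k\|_r^2\le\|Y\|_r^2+(r-1)\|D_k\|_r^2 .
$$
This is trivial if $Y=0$ almost surely. Otherwise let $\psi(t)=\|Y+tD_k\|_r^2$. Conditional Jensen gives $\psi(t)\ge\psi(0)>0$ for all real $t$, so $\psi'(0)=0$. Differentiate twice, drop the nonpositive term that comes from the concave power $2/r$, and use Hölder's inequality:
$$
\psi''(t)\le2(r-1)\|Y+tD_k\|_r^{2-r}\,\mathbb E\big(|Y+tD_k|^{r-2}D_k^2\big)\le2(r-1)\|D_k\|_r^2 .
$$
Taylor's formula completes the proof. ∎

### D.2. Proof of Lemma A.2

Let $\sigma_i^2=\operatorname{Var}Y_i$, $Z_i=Y_i/\sigma_i$, $c_i=a_i/\sigma_i$ and $M=\max_i(Z_i-c_i)$. The event in question implies $0<M\le t/\sigma$.

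Let $E_i$ be the event that $i$ is the first index attaining $M$. Condition on the residuals $Z_j-\mathbb E(Z_iZ_j)Z_i$, $j\le D$, which are independent of $Z_i$. Correlations are at most one, so each $Z_i-Z_j$ is now a nondecreasing function of $Z_i$. Hence $E_i$ says that $Z_i$ lies in an upper half-line, with some endpoint $x_0\in[-\infty,\infty]$.

Let $\phi$ be the standard normal density and $g(x)=\min\{(x-c_i)_+,t/\sigma\}$. Integration by parts gives
$$
\int_{x_0}^\infty g'\phi=-g(x_0)\phi(x_0)+\int_{x_0}^\infty xg(x)\phi(x)\,dx\le\frac t\sigma\int_{x_0}^\infty|x|\phi(x)\,dx .
$$
Averaging over the residuals,
$$
\mathbb P(0<M\le t/\sigma,\ E_i)\le(t/\sigma)\,\mathbb E(|Z_i|1_{E_i}).
$$
Sum over $i$ and use $|Z_i|\le|Y_i|/\sigma$. ∎

### D.3. Proof of Lemma A.3

Put $\varepsilon=\rho/(s\sqrt L)$ and $\beta=sL/\varepsilon$. Since $\rho^4=s^5L^{7/2}/\sqrt n$,
$$
\frac{\beta^2}{\varepsilon\sqrt n}=\rho,\qquad\frac{\beta L^2}{\sqrt n}=\frac{sL^3}{\varepsilon\sqrt n}=\frac{\rho^3}{s^3}\le1 .
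\tag{D.1}
$$

**Step (i): rounding and smoothing.** We may assume $\emptyset\ne A\ne\mathbb R^d$. Write $A=\{M\le0\}$, where
$$
M(x)=\sup_{v\in V}(v^\top x-a_v)
$$
and $V$ is a set of $s$-sparse vectors with $|v|_1=1$. The $a_v$ are bounded below because $A\neq\emptyset$. So $M$ is finite and $1$-Lipschitz for $|\cdot|_\infty$.

Group the $v\in V$ by the integer vector $(\lfloor nv_j\rfloor)_j$. There are at most $\binom ds(2n+1)^s\le e^{sL}$ groups, each of $\ell_1$-diameter at most $2s/n$. Choose one $w$ from each group, and let $c_w$ be the infimum of $a_v$ over that group. Define
$$
M_0(x)=\max_w(w^\top x-c_w),\qquad F(x)=\beta^{-1}\log\sum_we^{\beta(w^\top x-c_w)} .
$$
Then $|M(x)-M_0(x)|\le2s|x|_\infty/n$ and $0\le F-M_0\le\varepsilon$.

We have $Z\prec\sqrt L$, and $S\prec L^2$ by (a), Lemma A.1 and (A.1). Also $sL^3/\sqrt n\le\varepsilon$ by (D.1). Hence
$$
M(T)-F(S)\prec\varepsilon,\qquad M(Z)-F(Z)\prec\varepsilon .
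\tag{D.2}
$$
Moreover, $\operatorname{Var}(w^\top Z)\gtrsim|w|_2^2\ge1/s$ and $|w^\top Z|\le|Z|_\infty$. Lemma A.2, applied to shifts of $M_0(Z)$, therefore gives, for any fixed $C$,
$$
\sup_t\mathbb P(|F(Z)-t|\le C\varepsilon)\lesssim\varepsilon s\sqrt L=\rho .
\tag{D.3}
$$

**Step (ii): Lindeberg replacement.** Fix a smooth $g:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $t\in\mathbb R$ let $f_t=g((F-t)/\varepsilon)$. Let $\pi_w(x)$ be the probability weights proportional to $e^{\beta(w^\top x-c_w)}$.

The first three derivatives of $F$ at $x$ in a direction $y$ are the mean, $\beta$ times the variance, and $\beta^2$ times the third central moment of $w^\top y$ under $\pi(x)$. Since $1/\varepsilon\le\beta$, the chain rule and Jensen's inequality give
$$
|\partial_y^3f_t(x)|\lesssim\frac{\beta^2}\varepsilon\sum_w\pi_w(x)|w^\top y|^3 .
$$
For $0\le\theta\le1$ we have
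$$
\sum_w\pi_w(x+\theta y)|w^\top y|^3\le e^2\sum_w\pi_w(x)|w^\top y|^3+\beta^9|y|_\infty^{12}.
\tag{D.4}
$$
Indeed, if $\beta|y|_\infty\le1$, each weight changes by a factor of at most $e^2$. Otherwise the left side is at most $|y|_\infty^3\le\beta^9|y|_\infty^{12}$.

Let $\eta_k\sim N(0,\operatorname{Cov}\xi_k)$ be independent of each other and of the $\xi_k$. They also satisfy (a). Let $y$ be $\xi_k$ or $\eta_k$. Minkowski's inequality and $|w|_1=1$ give $\mathbb E|w^\top y|^3\lesssim n^{-3/2}$. By (A.1) with $r=12L$, and by (D.1),
$$
\beta^9\,\mathbb E|y|_\infty^{12}\lesssim\beta^9L^{18}n^{-6}=(\beta L^2/\sqrt n)^9n^{-3/2}\le n^{-3/2}.
$$
So for every fixed $x$, the right side of (D.4) has mean $\lesssim n^{-3/2}$.

Expand $f_t$ to second order at $x$. The first two moments of $\xi_k$ and $\eta_k$ agree, so only the remainders survive:
$$
\sup_x|\mathbb Ef_t(x+\xi_k)-\mathbb Ef_t(x+\eta_k)|\lesssim\beta^2\varepsilon^{-1}n^{-3/2}.
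$$
Replace the $\xi_k$ by the $\eta_k$ one at a time, conditioning each time on the other summands. This gives
$$
\sup_t|\mathbb Ef_t(S)-\mathbb Ef_t(Z)|\lesssim\frac{\beta^2}{\varepsilon\sqrt n}=\rho .
\tag{D.5}
$$

**Step (iii): removing the smoothing.** We have $f_{t-\varepsilon}\le1\{F\le t\}\le f_t$. Hence (D.3) and (D.5) give
$$
\sup_t|\mathbb P(F(S)\le t)-\mathbb P(F(Z)\le t)|\lesssim\rho .
$$
By (D.2),
$$
\mathbb P(F(S)\le-C\varepsilon)-C\rho\le\mathbb P(T\in A)\le\mathbb P(F(S)\le C\varepsilon)+C\rho ,
$$
and the same holds with $Z$ in place of both $S$ and $T$. Using (D.3) once more, both $\mathbb P(T\in A)$ and $\mathbb P(Z\in A)$ are within $C\rho$ of $\mathbb P(F(Z)\le0)$. No constant depends on $A$. ∎
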